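\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qp}{\mathrm{qp}}
\allowdisplaybreaks

\begin{document}
\title{Private Counterfactual Retrieval From Secure Storage:\\
A Communication Threshold at $2X+T+1$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private counterfactual retrieval with immutable features (I-PCR), a user privately finds the closest of $M$ accepted samples among those that agree with their own on a secret set of features. Known I-PCR schemes give every server the database in the clear. We ask how many servers are needed for low communication when any $X$ of them must learn nothing about the database and any $T$ nothing about the user. Retrieval by index needs $X+T+1$ servers. For search, we find a threshold at $2X+T+1$. With a fixed number $N\geq 2X+T+1$ of servers, and polylogarithmic dimension and feature range, a single-phase scheme has storage $M^{1+o(1)}$, communication $M^{o(1)}$, error $1/M$ and no leakage beyond its output. For $N\leq 2X+T$ we prove three converses, none of which assumes linearity. First, if samples of at least $16\log M$ bits are encoded independently with overhead $\alpha$, the download is $\Omega(\sqrt M/\alpha)$. Second, if the counterfactual must also be accepted by an arbitrary public model announced after the data is stored, the download is $\Omega(M^{1/3})$ for every encoding, unless the storage is almost as large as the feature space. These two bounds cover all single-phase schemes, and multi-phase schemes in which the user does not relay information between servers. Third, if the user has an arbitrary private feasible set, and the storage and $M$ are polynomially smaller than the feature space, every zero-error interactive scheme downloads a constant fraction of the database size. In that setting, with unrestricted upload, $2X+T+1$ servers achieve download $O(\log M)$ with quasipolynomial storage.
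\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant what would have to change for a model to accept them \cite{wachter}. A natural explanation is the closest sample that the model has already accepted. Private counterfactual retrieval (PCR) finds this sample while hiding the applicant's features information-theoretically \cite{pcr}. Meel, Dissanayake, Nomeir, Dutta and Ulukus \cite{ipcr,whatif} added a private set of features that may not change. Their I-PCR schemes use three non-colluding servers and communicate $O(d+M)$ symbols for $M$ samples with $d$ features.

Non-collusion is credible only if the servers are run by different parties. Replication then hands the institution's entire database to outsiders, although one aim of I-PCR is to limit what is learned about it. The standard remedy is $X$-secure storage, in which any $X$ servers hold no information on the data. The single-phase scheme of \cite{ipcr} adapts to this setting (see Section~\ref{sec:compare}), but it still downloads a symbol for every sample. We study how many servers it takes to avoid such a download.

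In private information retrieval (PIR), the user knows the index they want. With $X$-secure storage and privacy against $T$ colluding servers, the asymptotic capacity is positive exactly when $N>X+T$ \cite{csa}. Polynomials of degree $G$ can be evaluated privately on Shamir-shared data when $N>GX+T$ \cite{raviv}, and limits on evaluating quadratic functions are known for Reed--Solomon encodings \cite{blackwell}. For replicated data, private search is studied in \cite{search}, and partial match queries are answered with sublinear communication from about $\frac12\log M$ servers in \cite{barkol}. Closest to our problem are distributed point functions (DPFs), which split a point into short keys. With two parties and additive reconstruction they require computational assumptions \cite{gilboa}, whereas with three parties they do not \cite{itdpf}. Ball, Podolskii and Prior \cite{bpp} recently obtained three-party DPFs, two-server PIR and private simultaneous messages of quasipolynomial size. These results do not determine what is possible with arbitrary decoding when both the data and the query are hidden.

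In this paper, we show that $2X+T+1$ servers suffice for subpolynomial communication when the dimension and feature range are polylogarithmic in $M$ (Theorem~\ref{thm:scheme}). The scheme combines \cite{bpp} with known techniques. Our main contribution is that $2X+T$ servers do not suffice, in each of the following settings.
\begin{itemize}
\item For the I-PCR problem of \cite{ipcr}, with samples of at least $16\log M$ bits encoded independently with overhead $\alpha$, the download is $\Omega(\sqrt M/\alpha)$ (Theorem~\ref{thm:samplewise}).
\item If the counterfactual must lie in a public set chosen after the data is stored, the download is $\Omega(M^{1/3})$ for any encoding whose size is sufficiently below that of the feature space (Theorem~\ref{thm:public}).
\item If this set is private, then under a similar storage bound a zero-error scheme downloads a constant fraction of the database size (Theorem~\ref{thm:private}). One more server reduces the download to $O(\log M)$, at the price of a large upload (Theorem~\ref{thm:scheme2}).
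\end{itemize}
The first two bounds concern \emph{oblivious} schemes, a class that contains every single-phase scheme and allows multiple phases as used in \cite{ipcr}. The third allows any interaction between the user and the servers. For $X=T=t$ the threshold is $3t+1$, even though all servers follow the protocol. In particular, for $X=T=1$, the three servers of \cite{ipcr} are one too few.

\section{System Model}
Logarithms are to base $2$. The feature space is $\cY=[0:R]^d$, with $K=|\cY|$ and $b=\log K$. The database $\cD=(y_1,\ldots,y_M)$ is any element of $\cY^M$. The user has a sample $x\in\cY$ and an immutable set $\cI\subseteq[d]$. Given a \emph{filter} $\cP\subseteq\cY$, the viable indices are
\begin{align}
\Theta=\{i\in[M]: y_{i,\cI}=x_{\cI},\ y_i\in\cP\}.
\end{align}
The output $\theta$ is correct if it minimizes $\|y_i-x\|^2$ over $i\in\Theta$, or if $\theta=0$ and $\Theta=\emptyset$. We distinguish three versions.
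\begin{itemize}
\item In \emph{plain} I-PCR, $\cP=\cY$. This is the problem of \cite{ipcr}.
\item With a \emph{public filter}, an arbitrary $\cP$ is announced after the storage is written. Everything except the storage may depend on $\cP$. An example is the acceptance region of a retrained model, as in robust recourse \cite{roar}.
\item With a \emph{private filter}, $\cP$ is an arbitrary set known only to the user, such as the set of feature vectors that they can attain.
\end{itemize}
The user's private input $\xi$ is $(x,\cI)$ in the first two versions and $(x,\cI,\cP)$ in the third.

Fix $X,T\geq1$. A randomized encoder maps $\cD$ to $S=(S_1,\ldots,S_N)$, of total length $B$ bits, and server $n$ stores $S_n$. For every $\cX\subseteq[N]$ with $|\cX|\leq X$,
\begin{align}
[\text{Security}]\quad\text{the law of $S_{\cX}$ does not depend on $\cD$.}\label{eq:security}
\end{align}
The storage is \emph{sample-wise with overhead $\alpha\geq 1$} if each $y_i$ is encoded separately, with independent randomness, into $N$ shares of total length at most $\alpha b$. The encoder may depend on $i$. This is the case when past applicants upload their own shares.

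Retrieval runs in a fixed number of phases. In each phase the user sends a query to every server and receives an answer. An answer of server $n$ is a function of $S_n$, the queries that it has received, and the common randomness $Z'$. The variable $Z'$ is hidden from the user and independent of $(\cD,S,\xi)$. We write $Q_n$ and $A_n$ for all queries and answers of server $n$. All alphabets are finite. The answers have fixed lengths, and their total length is the \emph{download} $C$. For every $\cD$, every possible encoding $S$ of $\cD$, and every $\xi$,
\begin{align}
[\text{Decodability}]\quad \Pr[\theta\text{ is correct}\mid \cD,S,\xi]\geq1-\epsilon.
\end{align}
For every $\cT\subseteq[N]$ with $|\cT|\leq T$,
\begin{align}
[\text{User Privacy}]\quad\text{the law of $Q_{\cT}$ given $(S,Z')$ does not depend on $\xi$.}\label{eq:privacy}
\end{align}
A scheme has \emph{no excess leakage} if the user's view is independent of $\cD$ given $(\xi,\theta)$.

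A scheme is \emph{oblivious} if, for each $|\cT|\leq T$, the law of $Q_\cT$ is the same for all inputs and all answer rules. Here an answer rule of a server is any function from the queries it has received to its next answer. Thus the other servers cannot signal to $\cT$ through the user. Every single-phase scheme is oblivious. So is every scheme that hides each phase's queries with fresh random pads, such as the two-phase scheme of \cite{ipcr}.

\begin{remark}
In a single phase, \eqref{eq:privacy} is the usual privacy condition. In general, it follows from privacy of the view of $\cT$ over two independent sessions on the same storage. Indeed, let $P_\xi(S)$ be the probability of a given value of $(Z',Q_\cT)$. Two-session privacy makes $\E[P_\xi P_{\xi'}\mid\cD]$ independent of $(\xi,\xi')$, and hence $\E[(P_\xi-P_{\xi'})^2\mid\cD]=0$.
\end{remark}

\section{Achievable Schemes}
In this section $N\geq2X+T+1$ is fixed. We write $\qp(n)$ for a bound of the form $2^{(\log(n+2))^{O(1)}}$, with constants depending on $N$. Such bounds are closed under products and composition. We use three results of \cite{bpp}, each with perfect correctness and perfect privacy.
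\begin{enumerate}
\item[(F1)] \cite[Thm.~30]{bpp} A point $u\in\{0,1\}^n$ can be encoded into three random keys $\kappa_1,\kappa_2,\kappa_3$ of length $2^{O(\log^3n)}$. The law of each key is independent of $u$, and there are Boolean functions $E_j$ with $\bigoplus_jE_j(\kappa_j,v)=\one[u=v]$ for all $v$.
\item[(F2)] \cite[Thm.~22]{bpp} There is a one-round two-server PIR scheme for a table of $2^n$ bits with communication $2^{O(\log^2n)}$.
\item[(F3)] \cite[Thm.~1, Cor.~31]{bpp} Let the $n$ input bits of a public Boolean function be divided among parties with common randomness. They can each send one message to a referee, with total length $2^{O(\log^2n)}$, so that the referee learns the value of the function and nothing else.
\end{enumerate}

\subsection{Splitting a Secret}
We first split a secret into keys, each of which has to be withheld from only two coalitions. The recursion is the player simulation technique of Hirt and Maurer \cite{hirt}.

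\begin{lemma}\label{lem:split}
Let $\mathcal A$ be a nonempty family of subsets of $[N]$. A point $u\in\{0,1\}^n$ can be encoded into $O(1)$ keys $\kappa_\ell$ of length $\qp(n)$, with fixed subfamilies $\mathcal A_\ell\subseteq\mathcal A$ of size $1$ or $2$ and fixed Boolean functions $e_\ell$, such that:
\begin{enumerate}
\item $\bigoplus_\ell e_\ell(\kappa_\ell,v)=\one[u=v]$ for all $v$;
\item for each $\cX\in\mathcal A$, the law of $(\kappa_\ell:\cX\notin\mathcal A_\ell)$ does not depend on $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|\mathcal A|$. If $|\mathcal A|\leq2$, the only key is $u$, with subfamily $\mathcal A$. Otherwise pick distinct $\cX_1,\cX_2,\cX_3\in\mathcal A$. Split $u$ by (F1), and independently encode the $j$th key for the family $\mathcal A\setminus\{\cX_j\}$. If $e_{j,\ell}$ are the functions of that encoding, the new functions are
\begin{align}
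(\kappa,v)\mapsto\bigoplus_{w}e_{j,\ell}(\kappa,w)E_j(w,v).
\end{align}
Their sum over $j$ and $\ell$ is $\one[u=v]$. The keys allowed to $\cX$ from branch $j$ are independent of the $j$th DPF key unless $\cX=\cX_j$. Hence $\cX$ sees a randomized function of at most one DPF key. The recursion has constant depth, which gives the length bound.
\end{proof}

To \emph{store} a secret, we apply Lemma~\ref{lem:split} to the family of all $X$-subsets of $[N]$. We give $\kappa_\ell$ to every server outside the sets in $\mathcal A_\ell$, and call these servers its holders. This storage satisfies \eqref{eq:security}, and every key has at least $N-2X\geq T+1$ holders.

\subsection{Single-Phase I-PCR From Sample-Wise Storage}\label{sec:scheme}
\begin{theorem}\label{thm:scheme}
Let $N\geq2X+T+1$ be fixed and $0<\epsilon\leq1/3$. Plain I-PCR and I-PCR with a public filter have a single-phase scheme with sample-wise storage of $\qp(b)$ bits per sample, total communication $\qp(Rd\log(M/\epsilon))$, error $\epsilon$ and no excess leakage. Its output is within total variation distance $\epsilon$ of a uniformly chosen correct output.
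\end{theorem}

\begin{proof}
\emph{Sketch of the database.} We reduce the search to sums over the samples by random isolation, in the manner of \cite{vv}. For $r\in[\lambda]$ and $j\in[\lceil\log M\rceil+1]$, the servers use $Z'$ to draw a set $V_{r,j}\subseteq[M]$ that contains each index independently with probability $2^{-j}$. They also give each index $i$ a tag. The tag consists of the binary expansion of $i$ and of $\lambda$ independent uniform elements of $\{00,01,10\}$.

For $v\in[0:R^2d]$, the \emph{cell} $(v,r,j)$ is the set of $i\in\Theta\cap V_{r,j}$ with $\|y_i-x\|^2=v$. Its sum is the XOR of the tags of its members. A cell \emph{passes} if the index part of its sum is nonzero and none of the $\lambda$ pairs is $11$. The output is the index part of the lexicographically first passing cell, or $0$ if there is none.

Empty cells fail and singletons pass. A sum of $n\geq2$ random pairs equals $11$ with probability $(1-2\cdot3^{-n}+(-3)^{-n})/4\geq1/6$. Thus a larger cell passes with probability at most $(5/6)^\lambda$. Suppose that $n\geq1$ viable samples attain the minimum distance $v$. For $j=\lceil\log n\rceil+1$, each cell $(v,r,j)$ is a singleton with probability at least $n2^{-j}(1-n2^{-j})\geq1/8$. By symmetry, the first singleton at this distance is uniform among the $n$ minimizers. A union bound shows that $\lambda=O(\log(MRd/\epsilon))$ suffices.

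Every bit $c$ of every cell sum has the form $\bigoplus_i\phi_c(\xi,i,y_i)$, where the function $\phi_c$ is known to the servers.

\emph{Storage.} Each $y_i$ is stored separately as above, with keys $\kappa_{\ell,i}$ and functions $e_\ell$. This does not depend on $\cP$.

\emph{Queries.} The user applies Lemma~\ref{lem:split} to $\xi$ and the family of all $T$-subsets. This gives keys $\kappa'_m$, functions $e'_m$ and subfamilies $\{\cT_{m,1},\cT_{m,2}\}$, whose two members may coincide. Every holder of the keys $\kappa_{\ell,i}$ can compute the table
\begin{align}
F_{c,\ell,m}(\kappa')=\bigoplus_{i,y,\xi'}\phi_c(\xi',i,y)\,e_\ell(\kappa_{\ell,i},y)\,e'_m(\kappa',\xi').
\end{align}
By Lemma~\ref{lem:split}, bit $c$ equals $\bigoplus_{\ell,m}F_{c,\ell,m}(\kappa'_m)$.

For each $(c,\ell,m)$, the user generates an independent pair of (F2) queries for the position $\kappa'_m$. The first goes to a fixed holder outside $\cT_{m,1}$, and the second to a fixed holder outside $\cT_{m,2}$. Such holders exist because there are at least $T+1$. The user also sends $N$-out-of-$N$ XOR shares of a string that lists all the keys $\kappa'_m$ and all the PIR queries.

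\emph{Answers.} The servers compute their PIR answers but do not send them. Since PIR is perfectly correct, a table entry is determined by its position, the two queries and the two answers. The output is therefore a public function of the PIR answers and the XOR shares. The servers deliver each output bit by an independent run of (F3).

\emph{Privacy and cost.} Fix a set $\cT$ of $T$ servers. Its XOR shares are uniform. If $\cT\in\{\cT_{m,1},\cT_{m,2}\}$, it sees at most one query of each PIR pair for $\kappa'_m$, and these are independent of $\kappa'_m$. Its other queries are a randomized function of the remaining keys, whose law does not depend on $\xi$. This proves \eqref{eq:privacy}. The output is determined by $(\cD,\xi,Z')$, and the messages of (F3) can be simulated from the output. Hence there is no excess leakage. There are $\mathrm{poly}(Rd\lambda)$ PIR instances, each of cost $\qp(b)$, so (F3) gives the stated communication.
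\end{proof}

\subsection{Incorporating a Private Filter}
\begin{theorem}\label{thm:scheme2}
Let $N\geq2X+T+1$ be fixed. I-PCR with a private filter has a zero-error single-phase scheme with storage $\qp(Mb)$, download $N\lceil\log(M+1)\rceil$ and no excess leakage. Its upload is $2^{O(Mb)}$.
\end{theorem}

\begin{proof}
Store $\cD$ as one secret, with keys $\kappa_\ell$. Let $F_\xi(\cD')$ be the smallest correct output for the database $\cD'$, written in binary. For each $\ell$, the user independently XOR-shares the table $F_\xi$ among the at least $T+1$ holders of $\kappa_\ell$. A holder with share $F$ computes $\bigoplus_{\cD'}F(\cD')e_\ell(\kappa_\ell,\cD')$. Each server returns the XOR of its results and of a random share of zero taken from $Z'$. The answers are uniform subject to having XOR equal to $F_\xi(\cD)$.
\end{proof}

\section{Converse Results}
Now let $N\leq2X+T$. Partition the servers into sets $\cX_1,\cX_2,\cT$ of sizes at most $X,X,T$. The servers in $\cT$ may know a great deal about the data, but their answers cannot be adapted to the query. The sets $\cX_1$ and $\cX_2$ may know the query, but neither knows anything about the data. The proofs show that these three groups cannot search together.

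\subsection{Rectangles}
A \emph{rectangle} is a set $\cR=\{S:S_{\cX_1}\in U,\ S_{\cX_2}\in V\}$. Let $W_\xi(Q,\theta\|A)$ be the probability that a user with input $\xi$, when fed the answer string $A$, sends the queries $Q$ and outputs $\theta$. For each $A$, these numbers sum to $1$. With $Z'$ fixed,
\begin{align}
\Pr[Q,A,\theta\mid S,\xi]=W_\xi(Q,\theta\|A)\,\gamma_\pi(S)\,\one_{\cR(Q,A)}(S).\label{eq:transcript}
\end{align}
Here $\pi=(Q_\cT,A_\cT)$, and $\gamma_\pi(S)\in\{0,1\}$ indicates that $\cT$ replies $A_\cT$ to $Q_\cT$. The rectangle $\cR(Q,A)$ imposes the corresponding conditions on $\cX_1$ and $\cX_2$.

In an oblivious scheme, one guess of the answers of $\cT$ serves many inputs. Reusing a message in this way is a classical idea \cite{nw,aaronson}.

\begin{lemma}\label{lem:rect}
Consider an oblivious scheme with download $C$ and inputs $\xi_1,\ldots,\xi_k$. There is a family of rectangles with weights $w_\cR\geq0$, each labeled by a $k$-tuple of outputs, such that for every possible $S$,
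\begin{align}
\sum_\cR w_\cR\one_\cR(S)=1,\qquad\sum_\cR w_\cR\leq2^{kC}.\label{eq:partition}
\end{align}
Moreover, the distribution on labels defined by the rectangles containing $S$ is pointwise at least $2^{-C}$ times a distribution whose $l$th marginal, for each $l$, is the scheme's output law on $(S,\xi_l)$.
\end{lemma}

\begin{proof}
Let $P_0$ be the law of $Q_\cT$. Fix $Z'$, a value $q$ with $P_0(q)>0$, and a guess $a$ for $A_\cT$. For each $l$, take all $(Q,A,\theta)$ with $(Q_\cT,A_\cT)=(q,a)$. Give $\cR(Q,A)$ the label $\theta$ and the weight $W_{\xi_l}(Q,\theta\|A)/P_0(q)$.

Apply obliviousness when $\cT$ always replies $a$ and the other servers are honest. It shows that the weights of the rectangles containing $S$ sum to $1$. Apply it again when all servers reply with a fixed string $A$. It shows that the weights belonging to $A$ sum to $1$, so the total weight is at most $2^C$. If $a$ is the true reply to $q$ on $S$, then by \eqref{eq:transcript} the weights at $S$ describe the real execution given $Z'$ and $q$.

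Now intersect one rectangle for each $l$ and multiply their weights. Finally, average over $Z'$, $q\sim P_0$ and a uniform $a$. The guess is right with probability at least $2^{-C}$, independently of $(Z',q)$.
\end{proof}

\subsection{Sample-Wise Storage}
\begin{theorem}\label{thm:samplewise}
Let $N\leq2X+T$, $d\geq2$ and $b\geq16\log M$. Every oblivious plain I-PCR scheme with error at most $1/3$ and sample-wise storage of overhead $\alpha$ satisfies $C\geq c\sqrt M/\alpha$, where $c>0$ is an absolute constant.
\end{theorem}

Short shares will force a short cycle of encodings on which exactly one encoding matches the query. We first show that a large rectangle cannot avoid this one encoding. The lemma is a rectangle version of the $\ell_\infty$ lower bound of \cite{bjks}, with the conditioning of \cite{bbcr}.

Let $L\geq3$ be odd, and consider the cycle on $0,1,\ldots,L$. Call the edges $\{s,s+1\}$, $0\leq s<L$, \emph{ordinary} and the edge $\{L,0\}$ \emph{special}. Each of $n$ coordinates carries an edge, with even endpoint $u_i$ and odd endpoint $v_i$. Under $\mu$, these are independent uniform ordinary edges. The law $\mu^{(i)}$ is the same, except that edge $i$ is special.

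\begin{lemma}\label{lem:cycle}
For every event $\cR=\{u\in U,\ v\in V\}$,
\begin{align}
\frac1n\sum_{i=1}^n\mu^{(i)}(\cR)\geq\frac17\left(\mu(\cR)-e^{-n/(128L^2)}\right).
\end{align}
\end{lemma}

\begin{proof}
Put $\Delta=n/(128L^2)$. We may assume $\mu(\cR)\geq e^{-\Delta}$. Let $\nu$ be $\mu$ conditioned on $\cR$, so that $D(\nu\|\mu)\leq\Delta$ in nats.

Let $\omega_i=(u_{<i},v_{>i})$. Under $\mu$ or $\mu^{(i)}$, the vectors $u_{>i}$ and $v_{<i}$ and edge $i$ are independent given $\omega_i$. Hence the probability of $\cR$, given $\omega_i$ and edge $i$, has the form $F(u_i)F(v_i)$. Here $F$ depends on $(i,\omega_i)$ and is the same for both laws. Set
\begin{align}
\Sigma=\sum_{s<L}F(s)F(s+1),\qquad p_s=F(s)F(s+1)/\Sigma.
\end{align}
Then $(p_s)$ is the law of edge $i$ under $\nu$ given $\omega_i$. Since $\nu(\omega_i)=\mu(\omega_i)\Sigma/(L\mu(\cR))$,
\begin{align}
\mu^{(i)}(\cR)\geq\mu(\cR)\,\E_\nu\!\left[L\,F(0)F(L)/\Sigma\right].\label{eq:special}
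\end{align}

We next show that $(p_s)$ is usually almost constant. Under $\nu$, the variable $u_i$ is independent of $v_{<i}$ given $(\omega_i,v_i)$, because $\cR$ is a product. The chain rule therefore gives
\begin{align}
\sum_i\E_\nu D\big(\nu(u_i\mid\omega_i,v_i)\,\|\,\mu(u_i\mid v_i)\big)\leq\Delta.
\end{align}
The same holds with $u_i$ and $v_i$ exchanged, by running through the coordinates in reverse order. At a vertex $s$ with $0<s<L$, the law $\mu$ chooses between the two incident edges with equal probability. By Pinsker's inequality, this vertex contributes at least
\begin{align}
\frac{(p_s-p_{s-1})^2}{2(p_s+p_{s-1})}\geq\frac12\left(\sqrt{p_s}-\sqrt{p_{s-1}}\right)^2
\end{align}
to one of the two divergences. Thus $\mathcal E=\sum_{s=1}^{L-1}(\sqrt{p_s}-\sqrt{p_{s-1}})^2$ has mean at most $4\Delta/n=1/(32L^2)$, over a uniform $i$ and $\omega_i\sim\nu$.

With probability at least $1/2$, we have $\mathcal E\leq1/(16L^2)$. In that case $\sum_s|\sqrt{p_s}-\sqrt{p_{s-1}}|\leq1/(4\sqrt L)$. Some $\sqrt{p_s}$ is at least $1/\sqrt L$, so all of them are at least $3/(4\sqrt L)$. It follows that $\sum_s|\ln(p_s/p_{s-1})|\leq2/3$, and therefore
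\begin{align}
\frac{F(0)F(L)}{\Sigma}=p_0\,\frac{p_2}{p_1}\,\frac{p_4}{p_3}\cdots\frac{p_{L-1}}{p_{L-2}}\geq\frac{9e^{-2/3}}{16L}\geq\frac2{7L}.
\end{align}
Averaging \eqref{eq:special} over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samplewise}]
We use only the bit that says whether $\Theta=\emptyset$. Let $h_2$ be the binary entropy function, and fix a small constant $\epsilon_0>0$ with $28h_2(2\epsilon_0)\leq1/4$. A majority vote over a constant number of sequential repetitions reduces the error in this bit to $\epsilon_0$ and preserves obliviousness. We let $C$ denote the new download, and put
\begin{align}
t=4(C+1),\qquad k=28t,\qquad m=\lfloor M/k\rfloor.
\end{align}
Since $C\geq1$, we may assume that $\alpha\leq\sqrt M$ and $k\leq M$.

\emph{Step 1: Short cycles.} Use only samples whose last feature is $1$, and call them colors. There are $K'=(R+1)^{d-1}\geq2^{b/2}\geq M^8$ colors. For each $i$, form a bipartite multigraph. Its two sides are the possible shares of sample $i$ at $\cX_1$ and at $\cX_2$. Each possible encoding of a color $y$ is an edge of color $y$. By \eqref{eq:security}, every vertex meets an edge of every color.

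Let $K_0=\lceil\sqrt{K'}\rceil$ and $g=\lfloor8\alpha\rfloor+1$, and note that $g\leq M^2\leq2^{b/8}$. Take any $K_0$ colors. For each $g$-subset of them, choose a walk of length $g$ from a fixed vertex that uses each color of the subset once. Since
\begin{align}
\binom{K_0}{g}\geq(K_0/g)^g\geq2^{bg/8}>2^{\alpha b},
\end{align}
two of these walks end at the same vertex. Together they form a closed walk of length $2g$ on which some color occurs exactly once. We say that this color is isolated.

Choose $k$ disjoint palettes of $MK_0$ colors each, which is possible since $kMK_0\leq K'$. For each $i$, fewer than $K_0$ colors of a palette cannot be isolated by a closed walk within that palette. Hence palette $l$ has a color $y^{(l)}$ that can be isolated in this way for every $i$.

\emph{Step 2: Hard instances.} Form $k$ groups of $m$ indices. Give the leftover indices fixed encodings of a color different from all $y^{(l)}$. For each $i$ in group $l$, fix a closed walk within palette $l$ that isolates $y^{(l)}$. Identify it with the cycle of Lemma~\ref{lem:cycle}, with $L=2g-1\leq18\alpha$, so that even vertices are shares of $\cX_1$ and the special edge has color $y^{(l)}$. A choice of one edge per index gives a database and a possible encoding of it. Rectangles of storage become product events in $(u,v)$.

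Let $\xi_l$ have $\cI=[d-1]$, and let its $x$ equal $y^{(l)}$ with the last feature set to $0$. For this input, $\Theta\neq\emptyset$ exactly when group $l$ contains a special edge. For $G\subseteq[k]$, let $\mu_G$ place one special edge at a uniform index of each group in $G$, and independent uniform ordinary edges everywhere else.

Apply Lemma~\ref{lem:rect} to $\xi_1,\ldots,\xi_k$, and read each label as a subset of $[k]$. Under $\mu_G$, Markov's inequality shows that the label is within Hamming distance $2\epsilon_0k$ of $G$ with probability at least $2^{-C-1}$. Flip the label by a uniform pattern of weight at most $2\epsilon_0k$, splitting the weights accordingly. There are at most $2^{t/4}$ patterns. The new labels $G_\cR$ then equal $G$ with probability at least $2^{-t/2}$, so
\begin{align}
\sum_{\cR:|G_\cR|=13t}w_\cR\,\mu_{G_\cR}(\cR)\geq2^{-t/2}\binom k{13t}.\label{eq:success}
\end{align}

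\emph{Step 3: Counting.} We finish with a counting argument in the style of \cite{klauck}. Let $\delta=e^{-km/(256L^2)}$ and $|G|\leq k/2$. Condition on the edges of the groups in $G$ and apply Lemma~\ref{lem:cycle} to the other groups. This shows that the mean of $\mu_{G\cup\{l\}}(\cR)$ over $l\notin G$ is at least $(\mu_G(\cR)-\delta)/7$. Iterating $t$ times from a set $G$ of size $13t$ gives
\begin{align}
\sum_{|G'|=14t}\mu_{G'}(\cR)\geq\binom{15t}{t}\left(7^{-t}\mu_G(\cR)-\delta\right).
\end{align}
Take $G=G_\cR$, multiply by $w_\cR$, and sum over the rectangles in \eqref{eq:success}. By \eqref{eq:partition}, the left side sums to at most $\binom k{14t}$. We have $\binom k{13t}\binom{15t}t=\binom k{14t}\binom{14t}t$ and $\binom{15t}t\leq\binom k{14t}$. Dividing by $\binom k{14t}$ therefore gives
\begin{align}
1\geq\binom{14t}t7^{-t}2^{-t/2}-\delta2^{kC}\geq2^{t/2}-\delta2^{kC}.
\end{align}
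Hence $\delta2^{kC}\geq1$, which implies $m\leq256L^2C$. Finally, $M\leq2km=O(\alpha^2C^2)$.
\end{proof}

\subsection{Arbitrary Storage}
We now let the encoder process the whole database jointly. Fix $n\leq M$ disjoint blocks $\cY_1,\ldots,\cY_n\subseteq\cY$, each of size $K_1$. For $i\leq n$, draw $y_i$ uniformly and independently from $\cY_i$, and keep the other samples fixed. Independently, let $\cP$ be a uniform subset of the union of the blocks. Then $z=(\one[y_i\in\cP])_{i\leq n}$ is uniform on $\{0,1\}^n$. Write $\chi_J(z)=(-1)^{\sum_{i\in J}z_i}$.

The next lemma says that no rectangle, even one chosen after seeing $\cP$, correlates with a long parity of $z$. Bounds of this type on Fourier coefficients of matrix-valued functions appear in \cite{brw}. We give a direct proof.

\begin{lemma}\label{lem:spectral}
Consider any $X$-secure storage of $B\geq1$ bits. Let $\gamma(S)\in[0,1]$ not depend on $\cP$, and let $J\subseteq[n]$ have size $\ell\geq1$. Then
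\begin{align}
\E_\cP\max_\cR\Big|\E_{\cD,S}\big[\chi_J(z)\gamma(S)\one_\cR(S)\big]\Big|\leq\left(\frac{2\lceil B/\ell\rceil}{K_1}\right)^{\ell/2}.
\end{align}
\end{lemma}

\begin{proof}
Let $p_1$ and $p_2$ be the laws of $S_{\cX_1}$ and $S_{\cX_2}$. On their supports, define the matrices
\begin{align}
\Gamma_\cD(u,v)=\frac{\E\big[\gamma(S)\one[S_{\cX_1}=u,S_{\cX_2}=v]\mid\cD\big]}{\sqrt{p_1(u)p_2(v)}},\qquad H_\cP=\E_\cD\big[\chi_J(z)\Gamma_\cD\big].
\end{align}
By \eqref{eq:security}, the two marginals are $p_1$ and $p_2$ for every $\cD$. The Cauchy--Schwarz inequality then gives $\|\Gamma_\cD\|\leq1$ in operator norm. The inner expectation in the lemma is $(\one_U\sqrt{p_1})^\top H_\cP(\one_V\sqrt{p_2})$, so its absolute value is at most $\|H_\cP\|$.

For an integer $j\geq1$, expand $\E_\cP\operatorname{tr}(H_\cP H_\cP^\top)^j$ over $2j$ independent databases. Each product of matrices has norm at most $1$ and dimension at most $2^B$, so its trace is at most $2^B$. The product of the signs averages to zero over $\cP$ unless, for each $i\in J$, every value occurs an even number of times among the $2j$ draws of $y_i$. For one $i$, this has probability at most $(2j-1)!!/K_1^j\leq(j/K_1)^j$. Hence
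\begin{align}
\E_\cP\|H_\cP\|^{2j}\leq2^B(j/K_1)^{j\ell}.
\end{align}
Take $j=\lceil B/\ell\rceil$ and apply Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:public}
Let $N\leq2X+T$. Consider any $X$-secure storage with $B\leq(R+1)^{d-1}/(9M^3)$. If for every public filter it admits an oblivious scheme with error at most $1/3$ and download at most $C$, then
\begin{align}
C\geq M^{1/3}/10-5.
\end{align}
\end{theorem}

\begin{proof}
We adapt the polynomial method for direct products \cite{aaronson,ksw}. Take $C$ to be an integer, and put $k=2C+10$ and $m=\lfloor M/k\rfloor$. If $m<500(C+2)^2$, then $M<k(m+1)\leq1000(C+5)^3$, as claimed. Assume for a contradiction that $m\geq500(C+2)^2$.

\emph{Step 1: Hard instances.} Let $\cI$ consist of the first $\lceil\log_{R+1}k\rceil$ features, and choose $k$ distinct prefixes on $\cI$. Put $K_1=8BM^2$. Each prefix is shared by at least $(R+1)^{d-1}/k\geq mK_1+2$ samples. Among the samples with prefix $l$, choose $m$ blocks of size $K_1$, and call their indices group $l$. Let $\xi_l=(x,\cI)$ for a sample $x$ with this prefix outside the blocks. Set the $M-km$ leftover samples to another value outside all blocks. Draw $\cD$ and $\cP$ as above, with $n=km$. The viable indices for $\xi_l$ are the $i$ in group $l$ with $z_i=1$.

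\emph{Step 2: A polynomial.} Apply Lemma~\ref{lem:rect} separately for each $\cP$. Let $h_\tau(z)$ be the probability of the label $\tau=(\theta_1,\ldots,\theta_k)$ given $z$. By \eqref{eq:partition} and Lemma~\ref{lem:spectral} with $\gamma=1$, the Fourier coefficients satisfy
\begin{align}
\sum_\tau|\widehat h_\tau(J)|\leq2^{kC}(2M)^{-|J|},\qquad J\neq\emptyset.
\end{align}
Let $\widetilde h_\tau$ be $h_\tau$ truncated to degree $k(C+1)$. There are at most $M^\ell$ sets of size $\ell$, so $\sum_\tau|h_\tau-\widetilde h_\tau|\leq2^{-k}$ pointwise.

Call $l$ a hit if $\theta_l$ lies in group $l$ and $z_{\theta_l}=1$. Let $\phi_\tau(z)$ indicate that there are at least $k/2$ hits. Every monomial of $\phi_\tau$ has degree between $k/2$ and $k$. Let $H(p)$ be the mean of $\sum_\tau\widetilde h_\tau\phi_\tau$ when the $z_i$ are independent Bernoulli$(p)$ variables. Then $H$ is a polynomial of degree at most $k(C+2)$, it is divisible by $p^{k/2}$, and $|H|\leq2$ on $[0,1]$.

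At $p=3/m$, each group has a viable index with probability at least $1-e^{-3}$. In any coupling of $k$ real executions, the expected number of hits is thus at least $\frac23(1-e^{-3})k>5k/8$. So there are at least $k/2$ hits with probability at least $1/4$. By Lemma~\ref{lem:rect},
\begin{align}
H(3/m)\geq2^{-C-2}-2^{-k}\geq2^{-C-3}.\label{eq:Hlow}
\end{align}

\emph{Step 3: Growth near zero.} Put $p_0=1/(4(C+2)^2)$. The polynomial $H(p)/p^{k/2}$ is bounded in absolute value by $2p_0^{-k/2}$ on $[p_0,1]$. By the extremal property of Chebyshev polynomials, on $[0,p_0]$ it exceeds this bound by a factor of at most
\begin{align}
\left(\frac{1+\sqrt{p_0}}{1-\sqrt{p_0}}\right)^{k(C+2)}\leq e^{3k(C+2)\sqrt{p_0}}=e^{3k/2}.
\end{align}
Thus $|H(p)|\leq2(e^3p/p_0)^{k/2}$ for $0\leq p\leq p_0$. Our assumption on $m$ gives $3/m\leq p_0/(2e^3)$. Hence $H(3/m)\leq2^{1-k/2}=2^{-C-4}$, which contradicts \eqref{eq:Hlow}.
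\end{proof}

When the filter is private, the answers of $\cT$ can be absorbed into the function $\gamma$ of Lemma~\ref{lem:spectral}. They need not be guessed, and obliviousness is no longer required.

\begin{theorem}\label{thm:private}
Let $N\leq2X+T$. Every zero-error I-PCR scheme with a private filter, with any storage of $B$ bits, any number of phases and any upload, satisfies
\begin{align}
C\geq\frac M4\log\frac K{64(B+M)}-1.\label{eq:private}
\end{align}
\end{theorem}

\begin{proof}
We may assume $K\geq2M$. Fix $x$ and $\cI=\emptyset$, so that the input is $\cP$. Take $n=M$ blocks that avoid $x$, each of size $K_1=\lfloor(K-1)/M\rfloor\geq K/(2M)$. For $J=[M]$, the bound in Lemma~\ref{lem:spectral} is at most
\begin{align}
\eta=\big(4(B+M)/K\big)^{M/2}.
\end{align}
Fix $Z'$. The output is $0$ exactly when $z=0$, so
\begin{align}
\E\big[\chi_J(z)\one[\theta=0]\big]=2^{-M}.\label{eq:corr}
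\end{align}

For $\pi=(Q_\cT,A_\cT)$, let $w_\cP(\pi)$ be the sum of $W_\cP(Q,\theta\|A)$ over all $(Q,A,\theta)$ that extend $\pi$. Then $\sum_\pi w_\cP(\pi)=2^C$. Write $w_0$ for $w_\emptyset$. By \eqref{eq:privacy} and \eqref{eq:transcript},
\begin{align}
\Pr[\pi\mid S,\cP]=\Pr[\pi\mid S,\emptyset]\leq w_0(\pi).
\end{align}
Call $\pi$ \emph{heavy} for $\cP$ if $w_\cP(\pi)>\Lambda w_0(\pi)$, where $\Lambda=\eta^{-1/2}$. For every $S$ and $\cP$, the heavy transcripts have total probability at most $\sum_{\pi\text{ heavy}}w_0(\pi)\leq2^C/\Lambda$.

If $\pi$ is not heavy, \eqref{eq:transcript} writes $\Pr[\pi,\theta=0\mid S,\cP]$ as $\gamma_\pi(S)$ times a nonnegative combination of rectangles of total weight at most $\Lambda w_0(\pi)$. Neither $\gamma_\pi$ nor $w_0(\pi)$ depends on $\cP$. By Lemma~\ref{lem:spectral}, these terms contribute at most $\sum_\pi\Lambda w_0(\pi)\eta=2^C\Lambda\eta$ to \eqref{eq:corr}. Therefore
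\begin{align}
2^{-M}\leq2^C/\Lambda+2^C\Lambda\eta=2^{C+1}\sqrt\eta,
\end{align}
which rearranges to \eqref{eq:private}.
\end{proof}

\begin{remark}
On sparse data, the immutable set is itself an arbitrary private filter. Let the samples be unit vectors in $\{0,1\}^d$ and let $x=0$. A sample is then viable exactly when its nonzero feature is mutable. The same proof gives \eqref{eq:private} with $K=d$ for plain I-PCR on such databases, whose size is $M\log d$ bits.
\end{remark}

\section{Comparison of the Above Results}\label{sec:compare}
\subsection{Number of Servers}
Theorems~\ref{thm:scheme}, \ref{thm:samplewise} and \ref{thm:public} combine as follows.

\begin{corollary}
Fix $N$ and $X,T\geq1$. Let $M\to\infty$, with $R,d\leq(\log M)^{O(1)}$ and $d/\log M\to\infty$. Among oblivious schemes with error at most $1/3$, the following are equivalent.
\begin{enumerate}
\item $N\geq2X+T+1$.
\item Plain I-PCR has a scheme with sample-wise storage of overhead $M^{o(1)}$ and communication $M^{o(1)}$.
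\item I-PCR with a public filter has a scheme with storage $M^{O(1)}$, of any form, and communication $M^{o(1)}$.
\end{enumerate}
When they hold, both are achieved in a single phase with error $1/M$, no excess leakage, and overhead and communication $2^{(\log\log M)^{O(1)}}$.
\end{corollary}

With a private filter, suppose that $B+M\leq K^{1-\delta}$ for a constant $\delta>0$. As $K\to\infty$, Theorem~\ref{thm:private} gives $C\geq(\delta/4-o(1))Mb$, where $Mb$ is the size of the database. For example, let $R=1$ and $d=M$, and allow storage $\qp(M)$. The zero-error download is $\Omega(M^2)$ with $2X+T$ servers and, by Theorem~\ref{thm:scheme2}, $O(\log M)$ with $2X+T+1$ servers.

\subsection{Communication Cost Below the Threshold}
A linear download is achievable with $X+T+1$ servers. Store degree-$X$ Shamir shares of every feature and of its square. The weighted distance in the single-phase scheme of \cite{ipcr} is linear in these values, up to a term known to the user. The user sends degree-$T$ shares of the $2d$ coefficients and interpolates the $M$ answers. For fixed $N$, this costs $O(d+M)$ symbols of $O(\log(2Rd))$ bits.

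Hence, for $X+T<N\leq2X+T$, the best communication in the second setting of the corollary lies between $M^{1/2-o(1)}$ and $M^{1+o(1)}$. We do not determine the exponent, and we do not claim that the exponent $1/3$ in Theorem~\ref{thm:public} is tight.

\subsection{Storage Requirement}
The converses need a bound on the storage. Suppose that each sample is Shamir-shared as a one-hot vector of length $K$, over a prime field larger than $M$ and $N$. The number of viable samples in any range of distances and indices is then linear in the stored vectors. So $X+T+1$ servers can support a binary search with download $O(\log M\cdot\log(MRd))$. Thus the storage limits in Theorems~\ref{thm:public} and \ref{thm:private} are tight up to factors polynomial in $M$ and $R$.

We do not prove a polynomial converse for plain I-PCR in polylogarithmic dimension with jointly encoded storage. For $N>X+T$, any data structure can be secret-shared so that each piece has at least $T+1$ holders, and then probed privately as in Section~\ref{sec:scheme}. Such a converse for oblivious schemes would therefore give a polynomial cell-probe lower bound for this search problem. To our knowledge, no such bound is known.

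\subsection{Database Leakage and Computation}
Both schemes of \cite{ipcr} reveal $\Theta$ and the distances to its members. The schemes above reveal only the output. They are, however, asymptotic constructions: the constants in $\qp(\cdot)$ grow quickly with $N$, and we make no claim that the servers are computationally efficient. The converses hold for computationally unbounded servers.

\end{document}
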